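# The Cost of Exploiting Sparse Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-limited points-to analysis can give every site its own depth. Liang, Tripp and Naik found that the abstractions needed in practice are sparse: their depths exceed the coarsest setting by a small total $s$. But they found these abstractions by starting from the finest one, whose cost sparsity was supposed to save. We ask: How much computation does it take to prove a query, knowing only that some abstraction of size $s$ proves it? For programs of size $n$, we make two contributions. (i) We give a deterministic algorithm that proves all such queries in time $2^{O(s)}n^{2\sqrt s+O(1)}$, with no cap on depth. With a cap $k$, it takes time $O(s)^k n^{2k+O(1)}$, against $n^{3k+O(1)}$ for the standard analysis. (ii) For object sensitivity, we prove unconditionally that both exponents are optimal, up to an additive constant, among analyses given by Horn rules. Beating them by more than an additive constant with any algorithm would speed up formula satisfiability exponentially.

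***Keywords*** static analysis, context sensitivity, sparsity, Datalog, lower bounds

## 1. Introduction

Context sensitivity is expensive, and most of it is wasted. Liang, Tripp and Naik [11] measured the waste by computing *minimal* abstractions for a race detector. Refining 0.4–2.3% of the available components was as precise as refining all of them. They also showed that few calls to the analysis suffice to find a minimal abstraction when all minimal abstractions are small.

Counting calls hides their cost. The algorithm used in their experiments coarsens the finest abstraction, so it applies only when nearly that abstraction can be run. A sparse abstraction is cheap once we have it. Does its mere existence make the query cheap to prove?

Suppose some abstraction of size $s$ proves a query about a program of size $n$. We could try all such abstractions, of which there are about $n^s$. We could also run one abstraction finer than all of them, which has depth about $s$ at every site. Either way, the exponent is linear in $s$.

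We show that the exponent can be reduced to $2\sqrt s+O(1)$. Our algorithm, SparseProve (Section 3), rests on two observations. First, two contexts that are kept by the same small abstraction contain only about $2\sqrt s$ distinct sites between them, so all such pairs fit in one table. Second, the joins that make points-to analysis cubic can be abandoned early, since a join that examines many contexts cannot be part of a sparse proof. SparseProve can also stand in for the black box of [11], which yields a minimal abstraction within the same time bound.

We then show that the exponent is right (Section 4). We construct programs whose minimal abstractions are exactly the solutions of a given search problem. A sunflower argument turns this into a lower bound that needs no complexity assumption and covers every negation-free Datalog analysis, however it represents contexts.

## 2. Problem Formulation

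### 2.1 Abstractions

Let $n\ge2$ be the size of the program. The *sites* are its allocation sites and, for $k$-CFA, also its call sites. An *abstraction* $\mathbf a$ gives each site $\sigma$ an integer $\mathbf a_\sigma\ge\mathbf a^0_\sigma$, where the coarsest abstraction $\mathbf a^0$ is 1 on allocation sites and 0 on call sites. As in [11], its *size* is $|\mathbf a|=\sum_\sigma(\mathbf a_\sigma-\mathbf a^0_\sigma)$, and abstractions are ordered componentwise by $\preceq$. Its *depth* is $\max_\sigma\mathbf a_\sigma$.

Contexts and abstract objects are strings of sites. We say that $\mathbf a$ *keeps* $\sigma_t\cdots\sigma_1$ if $\mathbf a_{\sigma_j}\ge j$ for all $j$. The set $K_{\mathbf a}$ of kept strings contains the empty string $[\,]$ and is closed under prefixes and suffixes. Let $\tau_{\mathbf a}(w)$ be the longest kept prefix of $w$. For $c\in K_{\mathbf a}$, the string $\tau_{\mathbf a}(\sigma c)$ is $\sigma c$ truncated to length $\mathbf a_\sigma$, which is the operation used in [11].

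### 2.2 The Analysis

We study the analysis of [11, Figure 4]. The abstraction enters through the input tuples $\mathsf{ext}(\sigma,c,\tau_{\mathbf a}(\sigma c))$ for $c\in K_{\mathbf a}$. The rules are $\mathsf{reach}([\,],\mathrm{main})$, $\mathsf{reach}(c',m')\Leftarrow\mathsf{cg}(c,i,c',m')$, and the following. Each rule for a statement $p$ has the further premises $\mathsf{reach}(c,m)$ and $\mathsf{body}(m,p)$.

| Statement | Rule |
|---|---|
| $v=\mathtt{new}\ h$ | $\mathsf{pts}(c,v,o)\Leftarrow\mathsf{ext}(h,c,o)$ |
| $v=v'$ | $\mathsf{pts}(c,v,o)\Leftarrow\mathsf{pts}(c,v',o)$ |
| $g=v$ | $\mathsf{glob}(g,o)\Leftarrow\mathsf{pts}(c,v,o)$ |
| $v=g$ | $\mathsf{pts}(c,v,o)\Leftarrow\mathsf{glob}(g,o)$ |
| $v.f=v'$ | $\mathsf{heap}(o,f,o')\Leftarrow\mathsf{pts}(c,v,o),\mathsf{pts}(c,v',o')$ |
| $v'=v.f$ | $\mathsf{pts}(c,v',o')\Leftarrow\mathsf{pts}(c,v,o),\mathsf{heap}(o,f,o')$ |
| $i(v)$, $k$-CFA | $\mathsf{cg}(c,i,c',m')\Leftarrow\mathsf{ext}(i,c,c')$ and $\mathsf{pts}(c',\mathtt{this},o)\Leftarrow\mathsf{cg}(c,i,c',m'),\mathsf{pts}(c,v,o)$ |
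| $i(v)$, object sensitivity | $\mathsf{cg}(c,i,o,m')\Leftarrow\mathsf{pts}(c,v,o)$ |

Here $m'$ is a target of the call site $i$, and $\mathtt{this}$ is its argument. Object sensitivity also has the rule $\mathsf{pts}(c,\mathtt{this},c)\Leftarrow\mathsf{reach}(c,m')$.

A *query* is a tuple without string arguments, and $\mathbf a$ *proves* it if it is not derived. For concreteness we use may-alias queries:
$$\mathsf{may}(v,o)\Leftarrow\mathsf{pts}(c,v,o),\qquad \mathsf{alias}(v,v')\Leftarrow\mathsf{may}(v,o),\mathsf{may}(v',o).$$

Add the input tuples $\mathsf{nil}([\,])$ and $\mathsf{eq}(c,c)$ for $c\in K_{\mathbf a}$. Use them to remove the constant $[\,]$ and the repeated $c$ from the rule heads. The rules then have the following shape, which is all that our algorithm needs.

- Every atom has at most two string arguments, and these are variables.
- The string variables of a head are distinct.
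- At most one string variable of a rule is absent from its head. We call it *hidden*.

**Lemma 1** (Projection). *If $\mathbf a\preceq\mathbf b$, then $\tau_{\mathbf a}$ maps tuples that hold under $\mathbf b$ to tuples that hold under $\mathbf a$. In particular, $\mathbf b$ proves every query that $\mathbf a$ proves.*

*Proof.* Since $K_{\mathbf a}\subseteq K_{\mathbf b}$ and both are closed under prefixes and suffixes, $\tau_{\mathbf a}(\tau_{\mathbf b}(\sigma c))=\tau_{\mathbf a}(\sigma c)=\tau_{\mathbf a}(\sigma\,\tau_{\mathbf a}(c))$. So input tuples map to input tuples, and derivations map to derivations. □

### 2.3 The Problem

**Definition 1** (Sparse Proving Problem). *Given a program, a query $q$ and an integer $s\ge1$, answer*

1. *"proven" if some abstraction of size at most $s$ proves $q$; and*
2. *"unproven" if no abstraction proves $q$.*

*Otherwise either answer is allowed. In the version with cap $k$, both conditions refer to abstractions of depth at most $k$.*

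The answer "proven" is thus always backed by some abstraction, although the algorithm need not find a small one. An abstraction is *minimal* for $q$ if it proves $q$ and no strictly coarser one does.

## 3. Proving via Budgeted Search

### 3.1 Counting Sparse Contexts

The first part of the next lemma gives our search budget. The second is the source of the square root.

**Lemma 2** (Counting).

(a) *If $\mathbf a$ has size at most $s$ and depth at most $k$, then*
$$|K_{\mathbf a}|\le B:=1+n\min\{2^{s+1},(s+1)^{k-1}\}.$$

(b) *At most $2^{O(s)}n^{2\sqrt s+2}$ pairs of strings are kept by a common abstraction of size at most $s$.*

*Proof.* (a) Let $n_j$ be the number of sites with $\mathbf a_\sigma\ge j$. There are $n_1\cdots n_t$ kept strings of length $t$. We have $n_1\le n$ and $\sum_{j\ge2}n_j\le s$. Hence $n_2\cdots n_t$ is at most $s^{t-1}$, and also at most $2^{s-t+1}$, because $x\le2^{x-1}$ for integers $x$. Sum over $1\le t\le k$ and add the empty string.

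(b) Suppose the pair contains $d\ge2$ distinct sites, and choose one occurrence of each. An occurrence followed by $j$ symbols makes its site contribute at least $j$ to the size. Each $j$ is available at most twice, so
$$s\ge\sum_{i=0}^{d-1}\lfloor i/2\rfloor\ge(d-2)^2/4 .$$
Thus $d\le2\sqrt s+2$. To specify the pair, choose its $d$ sites, their values (at most $(s+2)^d$ ways), and two kept strings over these sites (at most $(1+d2^{s+1})^2$ ways, as in (a)). □

### 3.2 The Algorithm

SparseProve takes $s$ and an abstraction $\mathbf b$ of depth at most $k$, which may be far too fine to run. Append an end marker $\dashv$ to each string. A *pattern* is a nonempty prefix $p$ of $w{\dashv}$ for some $w\in K_{\mathbf b}$, and any such $w$ *matches* $p$. The *stem* of $p$ is $p$ without its last symbol.

A *cell* is a tuple with patterns in place of strings, whose stems are kept by a common abstraction of size at most $s$. A tuple matches a cell if its strings match the patterns and its relation and other arguments agree. Every query is a cell.

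The algorithm (Figure 1) maintains a set $Z$ of cells that it still believes no tuple matches. An *instance* for a cell $C$ is a rule whose head is bound to $C$ and whose other non-string variables are given values. A pattern $p$ is *cut* in this instance if substituting $p$ for the hidden variable turns some premise into a cell of $Z$. If the rule has no hidden variable, the substitution does nothing. Search tries to cover all values of the hidden variable by cut patterns, and gives up when it has used its budget.

```
Search(I):
  U ← { [] }
  while some pattern p ∉ U has its stem in U and is not cut in I:
    if p ends in ⊣: return fail        [the rule may apply]
    if |U| = B:     return fail        [out of budget]
    U ← U ∪ {p}
  return pass

SparseProve(b, s):
  Z ← all cells not matched by an input tuple of b
  while some C ∈ Z has an instance I with Search(I) = fail:
    Z ← Z \ {C}
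  return the queries in Z
```

Figure 1: Algorithm that proves every query with a sparse proof.

Giving up is conservative, so it cannot harm soundness. The point is that it never destroys a sparse proof.

**Theorem 1** (Properties of SparseProve). *For both $k$-CFA and object sensitivity:*

1. *Every query returned by* SparseProve$(\mathbf b,s)$ *is proven by $\mathbf b$.*
2. *Every query proven by some $\mathbf a\preceq\mathbf b$ with $|\mathbf a|\le s$ is returned.*
3. *The algorithm can be implemented in time* $\min\{2^{O(s)}n^{2\sqrt s+O(1)},\ O(s)^kn^{2k+O(1)}\}$.

*Proof.* (1) We show that no tuple holding under $\mathbf b$ matches a cell of the final $Z$. This is true of input tuples. Suppose it first fails at a derived tuple that matches $C\in Z$. Let $w$ be the value of the hidden variable in the rule that derived it, or $[\,]$ if there is none.

The search for the corresponding instance passes. Let $u$ be the longest prefix of $w$ in its set $U$. The prefix of $w{\dashv}$ with stem $u$ must be cut, or the loop would have continued. So one of the premises matches a cell of $Z$, a contradiction.

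(2) Call a pattern a *frontier* pattern if its stem is in $K_{\mathbf a}$ and the pattern itself is not. If $w$ matches a frontier pattern, then $\tau_{\mathbf a}(w)$ is its stem. Let $Z_{\mathbf a}$ consist of the tuples with frontier patterns in place of strings such that the corresponding tuple of stems does not hold under $\mathbf a$. These are cells because $|\mathbf a|\le s$. We claim that $Z_{\mathbf a}\subseteq Z$ throughout.

Initially this follows from Lemma 1. Now consider an instance for a cell of $Z_{\mathbf a}$, and substitute any frontier pattern for its hidden variable. Passing to stems gives a rule application whose head does not hold under $\mathbf a$. Some premise therefore does not hold, and its cell is in $Z_{\mathbf a}\subseteq Z$.

So every frontier pattern is cut. By induction, every pattern selected by Search lies in $K_{\mathbf a}$. None ends in $\dashv$, and the budget suffices by Lemma 2(a). The search passes, proving the claim. Finally, every query proven by $\mathbf a$ belongs to $Z_{\mathbf a}$.

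Part (3) is proved in Appendix A. □

Taking $\mathbf b$ equal to $\min(k,s+1)$ at every site solves the Sparse Proving Problem, where $k=\infty$ means no cap. One run handles all queries, and different queries may rely on different abstractions. This matters because single queries can need much less than a whole client. On `hedc` with object sensitivity, [11] reports size at most 9 per query, against 37 for the union.

### 3.3 Finding a Minimal Abstraction

**Corollary 1.** *Let $k\le\infty$, and suppose some abstraction of depth at most $k$ proves $q$. As in [11], let $s\ge1$ bound the sizes of the minimal ones. Then a minimal abstraction can be found within the time bound of Theorem 1, without knowing $s$.*

*Proof.* If $\mathbf b$ has depth at most $k$ and proves $q$, it lies above a minimal abstraction. So SparseProve$(\mathbf b,s)$ decides exactly whether $\mathbf b$ proves $q$. Start from the constant abstraction $\min(k,s+1)$, and lower each site in turn as far as possible, as in ScanCoarsen [11]. This takes $O(n\min(k,s+1))$ calls, and the result is minimal by Lemma 1.

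If $s$ is unknown, try $s'=1,2,\ldots$. Accept a result if it has size at most $s'$, proves $q$, and stops proving $q$ when any one value is lowered by one. These checks are exact by Theorem 1, and they succeed at $s'=s$ at the latest. □

## 4. Lower Bounds

### 4.1 Hiding a Solution in an Abstraction

A *branching program* is a directed graph with a source, a sink, and $E$ edges labeled by literals over $N$ Boolean variables. Call an assignment a *solution* if no source–sink path has only true literals. In the next two lemmas, proved in Appendix A, $\ell$ is a constant.

**Lemma 3** (Object sensitivity). *From a branching program one can construct a program of size $O(N2^{N/2\ell}+E)$ and a query with the following properties. If there is no solution, no abstraction proves the query. Otherwise some abstraction does, and every minimal one has size $\ell(\ell+1)$, has depth $\ell+1$, and spells out a solution.*

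The program stores an assignment as two objects of $\ell$ digits each. The analysis counts through all pairs and derives the query when the counter reaches the end. A solution stops the counter. To see that it stops, an abstraction only needs to decide whether the counter is below, at, or above that solution, and for this it suffices to refine the solution's own digits.

**Lemma 4** ($k$-CFA). *From a branching program one can construct a program of size $O(2^{2N/\ell}+E)$ and a query with the following properties. If there is no solution, no abstraction proves the query. Otherwise an abstraction of size $\ell^2$ does.*

Both constructions take time nearly linear in their output. In both, deleting edges of the branching program amounts to deleting statements.

### 4.2 Horn Analyses

A *Horn analysis* for a program $P$ is a finite set of variable-free rules $t\Leftarrow t_1,\ldots,t_j$ with $j\le\beta$. Its input tuples record which statements of $P$ are present. It is *correct for $s$* if it solves the Sparse Proving Problem on every program obtained from $P$ by deleting statements, where deriving the tuple $\mathsf{alarm}$ means "unproven". Its *cost* is the number of tuples, inputs included, in its least fixed point on $P$.

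The rules may depend arbitrarily on $P$, and we do not charge for their number. Grounding any negation-free Datalog analysis gives a Horn analysis.

So does Figure 1 with the budget test removed. A cell then leaves $Z$ exactly when, for some instance and some $w\in K_{\mathbf b}$, all the premise cells at the prefixes of $w{\dashv}$ are outside $Z$. For $\mathbf b$ of depth at most $s+1$, this is a Horn rule with $O(s)$ premises. Parts (1) and (2) of Theorem 1 are unaffected, and the cost is at most the number of cells. The budget serves to bring the running time close to this cost.

**Theorem 2** (Optimality among Horn analyses). *Fix $\ell\ge1$ and $\beta$. There are arbitrarily large programs on which every Horn analysis that is correct for $s$ has cost at least*

(a) *$n^{2\ell}/(\log n)^{O(1)}$, for object sensitivity and $s=\ell(\ell+1)$, with no cap or with cap $\ell+1$;*

(b) *$n^{\ell/2}/(\log n)^{O(1)}$, for $k$-CFA, $\ell\ge2$ and $s=\ell^2$.*

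The proof is in Appendix A. Given any fixed $s\ge2$, take the largest $\ell$ with $\ell(\ell+1)\le s$. Then $2\ell>2\sqrt s-3$. So for object sensitivity, the optimal cost is $n^{2\sqrt s\pm O(1)}$.

### 4.3 Arbitrary Algorithms

If P = NP, the Sparse Proving Problem can be solved in time $2^{O(s)}n^{O(1)}$, since one can guess the abstraction and run it. For arbitrary algorithms we therefore give a reduction.

**Theorem 3** (Reduction from satisfiability). *Suppose that for some $\ell\ge1$ and $\epsilon\in(0,1)$, the Sparse Proving Problem for object sensitivity with $s=\ell(\ell+1)$ can be solved in time $O(n^{2\ell-\epsilon})$, with no cap or with cap $\ell+1$. Then satisfiability of Boolean formulas with $N$ variables and size $L$ can be decided in time $2^{(1-\epsilon/2\ell)N}L^{O(1)}$. The same follows if a minimal abstraction can be found in that time whenever one exists and all have size $s$.*

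*Proof.* Negate the formula and push negations to the variables. Composing conjunctions in series and disjunctions in parallel gives a branching program with $O(L)$ edges, whose solutions are the satisfying assignments. Apply Lemma 3. For the last claim, run the algorithm for its allotted time and test the assignment that its output spells out. □

We use formulas of arbitrary polynomial size because the Exponential Time Hypothesis, which concerns clauses of bounded width, has been reported false [14]. We know of no such algorithm for general formulas. Abboud et al. [1] introduced assumptions of this weaker kind.

### 4.4 Discussion of Bounds

| Method | No cap | Cap $k$ |
|---|---|---|
| Standard evaluation at uniform depth | $n^{3s+O(1)}$ | $n^{3k+O(1)}$ |
| Trying every abstraction of size $\le s$ | $2^{O(s)}n^{s+O(1)}$ | $2^{O(s)}n^{s+O(1)}$ |
| SparseProve | $2^{O(s)}n^{2\sqrt s+O(1)}$ | $O(s)^kn^{2k+O(1)}$ |
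| Horn lower bound, object sensitivity | $n^{2\sqrt s-3}$ | $n^{2k-2-o(1)}$ if $s\ge k(k-1)$ |

Table 1: Worst-case bounds for the Sparse Proving Problem. Every $O(1)$ is independent of $s$ and $k$.

Table 1 shows the two savings that sparsity provides. It limits the effective depth to about $\sqrt s$. At a fixed depth, it reduces the dependence on the number of contexts from cubic to quadratic. These bounds are asymptotic. We have not implemented SparseProve, and we claim no speedup at the depths of one to three used in [11].

## 5. Related Work

The abstraction family and the sparsity parameter come from Liang, Tripp and Naik [11]. The closest algorithm is that of Liang and Naik [10], which refines and prunes prefix patterns to avoid running a fine abstraction in full. Zhang et al. [21] and Grigore and Yang [8] choose refinements using MaxSAT, and Rama et al. [16] use slicing. To our knowledge, none of these methods has a running-time guarantee in terms of the size of an unknown sufficient abstraction.

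SparseProve discards candidate invariants until the rest are inductive, as Houdini does [5]. Abandoning a search conservatively is familiar from demand-driven analysis [18]. What is new is a candidate set and a budget that provably retain every sparse proof. The goal of matching a short proof without finding it resembles weak automatizability in proof complexity [3].

Tekle and Liu [20] bound the cost of uniformly context-sensitive analyses. Mathiasen and Pavlogiannis [13] and Koutris and Deep [9] study the cubic cost of inclusion-based analysis. Sridharan and Fink [19] obtain quadratic time under a different notion of sparsity, which restricts the program's flow graph. We place no restriction on that graph or on the points-to sets.

Splitting variables into blocks is a standard device in reductions from satisfiability [15]. Lemma 5 in the appendix adapts the monotone lower bound for cliques of Razborov [17] and Alon and Boppana [2]. We need a version that allows recursion and counts only tuples, so we prove it directly. Its deletion step follows the delta-system method [6], and its top-down argument is in the spirit of lifting theorems [7, 12].

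## 6. Conclusion

We asked what the existence of a small abstraction is worth to an analysis that does not know it. It allows the query to be proven in time $2^{O(s)}n^{2\sqrt s+O(1)}$, without running the finest abstraction or choosing a cap. Among Horn analyses, the square root is necessary for both kinds of context sensitivity, and the coefficient 2 is exact for object sensitivity. For $k$-CFA, the coefficient lies between $1/2$ and $2$, and we leave its value open.

## A. Proofs

### A.1 Running Time

*Proof of Theorem 1(3).* First lower every value of $\mathbf b$ to at most $s+1$. By Lemma 1, this preserves parts (1) and (2). So assume $k\le s+1$.

Let $T$ be the number of cells. Then $T\le2^{O(s)}n^{2\sqrt s+O(1)}$ by Lemma 2(b), and $T\le n^{2k+O(1)}$ because strings have length at most $k$. We test whether a pair of stems is allowed by computing the least abstraction that keeps both. Allowed pairs are closed under taking prefixes, so they can be enumerated one symbol at a time. We store the cells in a balanced search tree.

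To initialize $Z$, we must decide which cells are matched by input tuples. This is immediate for $\mathsf{nil}$ and for relations without strings. For $\mathsf{eq}$, one pattern must be a prefix of the other.

For $\mathsf{ext}(\sigma,p,p')$, we need a string $w\in K_{\mathbf b}$ matching $p$ such that $\tau_{\mathbf b}(\sigma w)$ matches $p'$. These conditions depend only on the first $|p|$ symbols of $w$ and the first $|p'|$ symbols of $\sigma w$. So we may assume $|w|\le t:=\max(|p|,|p'|-1)$. One of the two stems dictates the first $t-1$ symbols of $w$, leaving at most $n+1$ candidates to try.

Each cell has $n^{O(1)}$ instances. We keep the search of each instance suspended instead of restarting it. This is valid because, as $Z$ shrinks, patterns only change from cut to uncut. When a pattern is first examined, we register it with its $O(1)$ premise cells, and we examine it again only when one of them leaves $Z$. A search examines at most $B(n+1)$ patterns, each $O(1)$ times. The total time is $TB(kn)^{O(1)}$, which gives both bounds. □

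### A.2 Programming with Fields

Both encodings use the following skeleton. A *block* is a set of $D$ allocation sites, identified with the digits $0,\ldots,D-1$. A *chain* is a sequence of blocks numbered $1,\ldots,\ell$. There are also one or two *root* sites, which form block 0, common to all chains. Each block has a method.

For each site $h$ in block $j\ge1$, the method of the preceding block contains
$$v_h=\mathtt{new}\ h;\quad v_h.\mathsf{up}_h=\mathtt{this};\quad i_h(v_h),$$
where $i_h$ calls the method of the block of $h$. The main method allocates $v_r$ at a root site $r$, sets $v_r.\mathsf{root}=v_r$, and passes $v_r$ to the method of block 0. It also contains $\mathit{ans}=v_r.\mathsf{Done}$. The query is $\mathsf{alias}(\mathit{ans},v_r)$.

Regard each field as a binary relation on abstract objects. The query is derived exactly when $\mathsf{Done}(r,r)$ holds. We write composition from left to right. To impose an inclusion $F\supseteq G_1\cdots G_t$, we add to every block's method, with fresh variables,
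$$x_1=\mathtt{this}.G_1;\quad x_2=x_1.G_2;\quad\ldots;\quad x_t=x_{t-1}.G_t;\quad\mathtt{this}.F=x_t.$$
The statements $y=\mathtt{this}.G;\ y.\overline G=\mathtt{this}$ provide the converse $\overline G$. Write $\mathsf{down}_h$ for $\overline{\mathsf{up}_h}$. Two facts follow by induction on derivations.

**(F1)** Suppose $\mathtt{this}$ points to a single object in each reachable context of each block's method. Since every object is passed to such a method, the fields are the least solution of the inclusions over the edges stored by the skeleton.

**(F2)** Suppose objects are assigned types, and in each such context all targets of $\mathtt{this}$ have the same type. Then the fields, projected to types, are contained in the least solution over the projected skeleton edges.

Divide the $N$ variables evenly among the non-root blocks, adding unused variables if necessary. The digits of a block are the assignments to its variables. A *full string* is $h_j\cdots h_1h_0$, with $h_i$ in block $i$ of one chain. Without truncation, the objects correspond to the full strings, and the skeleton edges are $\mathsf{up}_h(hw,w)$ together with the loops at the roots. We call this the *full graph*.

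For a set $A$ of non-root sites, define a *test* by
$$T_A\supseteq\mathsf{root},\qquad T_A\supseteq\mathsf{up}_h\,T_A\,\mathsf{down}_h\quad(h\in A).$$
In the full graph, $T_A(w,w)$ holds when $w$ ends in $r$ and its other sites lie in $A$. For a literal $\lambda$, let $T_\lambda$ be the test for the sites that do not contradict $\lambda$. Each node $g$ of the branching program has a field $R_g$, and each edge $g\to g'$ labeled $\lambda$ contributes
$$R_{g'}\supseteq T_\lambda R_gT_\lambda .$$
No other statement depends on the edges.

### A.3 Object Sensitivity

*Proof of Lemma 3.* Use two chains, so that $D=2^{\lceil N/2\ell\rceil}$. Add a second root $z$, treated like $r$ except that its loop is stored in a field $\mathsf{decoy}$. An assignment is a pair $(x,y)$ of full strings of length $\ell+1$ ending in $r$, one from each chain. Order these pairs lexicographically.

Add the following inclusions. Here $h$ ranges over non-root sites, and $h+1$ is the next digit of the same block when there is one. The sites $h_{\min}$ and $h_{\max}$ are the extreme digits of any one block.
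$$\begin{aligned}
\mathsf{Fake}&\supseteq\mathsf{decoy}, & \mathsf{Fake}&\supseteq\mathsf{up}_h\,\mathsf{Fake}\,\mathsf{down}_h,\\
\mathsf{Wrap}&\supseteq\mathsf{root}, & \mathsf{Wrap}&\supseteq\mathsf{up}_{h_{\max}}\mathsf{Wrap}\,\mathsf{down}_{h_{\min}},\\
\mathsf{Succ}&\supseteq\mathsf{up}_h\,\mathsf{Wrap}\,\mathsf{down}_{h+1}, & \mathsf{Succ}&\supseteq\mathsf{up}_h\,\mathsf{Succ}\,\mathsf{down}_h.
\end{aligned}$$
In the full graph, $\mathsf{Fake}$ has a loop at each string ending in $z$. Among strings ending in $r$, $\mathsf{Wrap}$ leads from the largest to the smallest, and $\mathsf{Succ}$ adds one.

For chain $t\in\{1,2\}$, let $\mathsf{Lo}_t\supseteq\mathsf{up}_{h_\ell}\cdots\mathsf{up}_{h_1}\mathsf{root}$, where each $h_j$ is the smallest digit of its block. Define $\mathsf{Hi}_t$ likewise with the largest digits. The counter is
$$\begin{gathered}
\mathsf{Cnt}\supseteq\mathsf{Lo}_1\overline{\mathsf{Lo}_2},\qquad R_{\rm source}\supseteq\mathsf{Cnt},\\
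\mathsf{Pass}\supseteq R_{\rm sink},\qquad\mathsf{Pass}\supseteq\mathsf{Fake}\,\mathsf{Cnt},\qquad\mathsf{Pass}\supseteq\mathsf{Cnt}\,\mathsf{Fake},\\
\mathsf{Cnt}\supseteq\mathsf{Pass}\,\mathsf{Succ},\qquad\mathsf{Cnt}\supseteq\overline{\mathsf{Succ}}\,\mathsf{Pass}\,\mathsf{Wrap},\qquad
\mathsf{Done}\supseteq\overline{\mathsf{Hi}_1}\,\mathsf{Pass}\,\mathsf{Hi}_2 .
\end{gathered}$$
The program has size $O(ND+E)$. Under any abstraction $\mathbf a$, fact (F1) applies, and the skeleton graph is the image of the full graph under $\tau=\tau_{\mathbf a}$.

We show that $\mathbf a$ proves the query if and only if it keeps both strings of some solution. The least abstraction keeping a pair gives value $j+1$ to its two digits in the blocks numbered $j$, and value 1 to all other sites. Its size is $2(1+\cdots+\ell)$ and its depth is $\ell+1$, so the lemma will follow.

***No solution is kept.*** We show by induction along the order that $\mathsf{Cnt}$ and $\mathsf{Pass}$ hold at $(\tau x,\tau y)$ for every assignment $(x,y)$. The first inclusion starts the counter, and the two other inclusions for $\mathsf{Cnt}$ advance it. It remains to get from $\mathsf{Cnt}$ to $\mathsf{Pass}$.

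If $(x,y)$ is not a solution, follow a source–sink path of true literals. If it is a solution, one of its strings, say $x$, is not kept. Let $x'$ be $x$ with $r$ replaced by $z$. Then $x'$ is not kept either, and it has the same proper prefixes, so $\tau x'=\tau x$. Hence $\mathsf{Fake}(\tau x,\tau x)$ holds and gives $\mathsf{Pass}$. The case of $y$ is symmetric. At the last assignment we obtain $\mathsf{Done}(r,r)$.

***A solution $(x^*,y^*)$ is kept.*** By Lemma 1, we may take $\mathbf a$ to be the least abstraction keeping it. Give each digit the sign $-1$, $0$ or $+1$ according to whether it is below, equal to, or above the solution's digit in that block. Give $r$ sign 0 and $z$ sign $+1$. Let $\operatorname{sg}(w)$ be the first nonzero sign in $w$, or 0 if there is none.

For a full string $w$, the abstraction keeps the prefix through the first site of nonzero sign, and keeps all of $w$ if there is no such site. Thus $\operatorname{sg}(\tau w)=\operatorname{sg}(w)$. It follows that on every abstract edge $\mathsf{up}_h(u,u')$,
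$$\operatorname{sg}(u)=\begin{cases}\operatorname{sg}(h)&\text{if }\operatorname{sg}(h)\ne0,\\ \operatorname{sg}(u')&\text{otherwise.}\end{cases}\tag{1}$$

The tests and the fields $\mathsf{Fake}$, $\mathsf{Wrap}$ and $\mathsf{Succ}$ relate only objects allocated in the same block. Hence $\mathsf{Cnt}$, $R_g$ and $\mathsf{Pass}$ relate block $\ell$ of the first chain to block $\ell$ of the second. The only objects of sign 0 in these blocks are $x^*$ and $y^*$.

Induction with (1) gives the following invariants.

- $T_\lambda(u,v)$ implies $\operatorname{sg}u=\operatorname{sg}v$. If both are 0, no site of $u$ contradicts $\lambda$.
- $\mathsf{Fake}(u,v)$ implies $\operatorname{sg}u=\operatorname{sg}v\ne0$.
- $\mathsf{Wrap}(u,v)$ implies $\operatorname{sg}u\ge0\ge\operatorname{sg}v$.
- $\mathsf{Lo}_t(u,r)$ implies $\operatorname{sg}u\le0$, and $\mathsf{Hi}_t(u,r)$ implies $\operatorname{sg}u\ge0$.
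- $\mathsf{Succ}(u,v)$ and $\operatorname{sg}u<0$ imply $\operatorname{sg}v\le0$.

For the last invariant, in the first inclusion for $\mathsf{Succ}$, the invariant for $\mathsf{Wrap}$ forces $\operatorname{sg}h<0$. Then $\operatorname{sg}(h+1)\le0$, and so $\operatorname{sg}v\le0$. In the second inclusion, either $\operatorname{sg}h<0$, or both signs are inherited from an earlier $\mathsf{Succ}$ pair.

Now compare the pair $(\operatorname{sg}u,\operatorname{sg}v)$ with $(0,0)$ lexicographically. We claim that it is at most $(0,0)$ on $\mathsf{Cnt}$ and on each $R_g$, and strictly smaller on $\mathsf{Pass}$. We also claim that equality on $R_g$ requires $g$ to be reachable from the source through literals true in $(x^*,y^*)$.

The initial pair satisfies the claim, and tests preserve it. The sink is unreachable and $\mathsf{Fake}$ excludes sign 0, so all three inclusions for $\mathsf{Pass}$ give strictly smaller pairs. In $\mathsf{Pass}\,\mathsf{Succ}$, either the first sign is negative, or it is 0 and the second moves from negative to nonpositive. In $\overline{\mathsf{Succ}}\,\mathsf{Pass}\,\mathsf{Wrap}$, the old second sign is nonnegative. So the old first sign is negative, and both new signs are nonpositive. This proves the claims.

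Finally, $\mathsf{Done}$ requires a $\mathsf{Pass}$ pair with two nonnegative signs. There is none, so the query is proven. □

### A.4 $k$-CFA

*Proof of Lemma 4.* Use one chain and the single root $r$, so that $D=2^{\lceil N/\ell\rceil}$. Let $T_{\rm all}$ be the test allowing all non-root sites. For a site $h'$, let $T_{h'}$ allow all of these except the other digits of the block of $h'$. For $1\le j\le\ell$ and each $h$ in block $j$, add
$$\begin{gathered}
Q_{h,0}\supseteq\mathsf{down}_h\,\mathsf{All}_j\,\mathsf{up}_h,\\
Q_{h,i}\supseteq T_{h'}Q_{h,i-1}T_{h'}\quad(1\le i<j,\ h'\text{ in block }i).
\end{gathered}$$
Also add
$$R_{\rm source}\supseteq T_{\rm all},\quad\mathsf{All}_\ell\supseteq R_{\rm sink},\quad\mathsf{All}_{j-1}\supseteq\prod_{h\text{ in block }j}Q_{h,j-1},\quad\mathsf{Done}\supseteq\mathsf{All}_0,$$
where the product is composition in any fixed order. The size is $O(D^2+E)$.

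Suppose there is no solution, and take an abstraction deep enough that nothing is truncated. By (F1) and downward induction on $j$, $\mathsf{All}_j$ has a loop at every object of block $j$. So the query is derived. By Lemma 1, it is derived under every abstraction.

Now fix a solution, with digit $h_j^*$ in block $j$ and corresponding call site $i_j^*$. Give both sites value $j$, and leave the other sites coarsest. The size is $\sum_j(2j-1)=\ell^2$.

The contexts of the method of block $j$ are $c_{j,\delta}=i_j^*\cdots i^*_{\delta+1}$ for $0\le\delta\le j$. For $\delta<j$, $\mathtt{this}$ points only to $h_j^*c_{j-1,\delta}$. For $\delta=j$, it points to the one-symbol objects $h\ne h_j^*$ of block $j$, or to $r$ if $j=0$. Give these objects type $(j,\delta)$. By (F2), we may reason about types.

An edge $\mathsf{up}_{h_j^*}$ leads from $(j,\delta)$ to $(j-1,\delta)$. Every other edge $\mathsf{up}_h$ of block $j$ starts at $(j,j)$. By induction, each test $T_A$ consists of loops on types. A loop at $(j,0)$ requires $h_1^*,\ldots,h_j^*\in A$. A loop at $(j,\delta)$ with $\delta>0$ requires $A$ to contain a digit of block $\delta$ other than $h^*_\delta$.

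We show by downward induction that no pair of $\mathsf{All}_j$ starts at $(j,0)$. For $j=\ell$, such a pair would give a source–sink path of literals true in the solution.

For the step, suppose $Q_{h,j-1}$ leads from $(j-1,0)$ to $(j-1,\delta)$. For every $1\le i<j$, both types pass a common test $T_{h'}$ with $h'$ in block $i$. The first type forces $h'=h_i^*$, and the second then forces $\delta=0$. So a path through the product that starts at $(j-1,0)$ is back at $(j-1,0)$ after every factor. The factor for $h_j^*$ then needs a pair of $\mathsf{All}_j$ starting at $(j,0)$, and there is none. At $j=0$, this proves the query. □

### A.5 Horn Analyses

Take $\kappa$ disjoint sets of $V$ vertices each. A *transversal* contains one vertex from each set. A *pair* consists of two vertices from different sets.

**Lemma 5.** *Fix $\kappa\ge2$ and $\beta$. Consider Horn rules with at most $\beta$ premises and an input tuple $x_e$ for each pair $e$. Suppose that, for every set $X$ of pairs, $\mathsf{alarm}$ is derived from $\{x_e:e\in X\}$ exactly when every transversal contains a pair of $X$. Then $\Omega(V^\kappa/\log^\kappa V)$ tuples are derived from the set of all inputs.*

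*Proof.* A *$\rho$-sunflower* is a family of $\rho$ distinct sets whose pairwise intersections all equal one set, its *core*. Erdős and Rado [4] proved that any family of more than $\kappa!(\rho-1)^\kappa$ sets of size $\kappa$ contains one. Let $\rho=\lceil C\log V\rceil$, for a sufficiently large constant $C$ depending on $\kappa$ and $\beta$, and let $V$ be large.

Discard the tuples not derived from the set of all inputs, and the rules that mention them. By monotonicity, this changes no derivation. Suppose for a contradiction that the number $M$ of remaining tuples is at most $V^\kappa/(2\kappa!\rho^\kappa)$.

Say that a transversal $w$ *blocks* a tuple if the tuple is not derived from $\{x_e:e\not\subseteq w\}$. Then:

- every transversal blocks $\mathsf{alarm}$;
- a transversal that blocks $x_e$ contains $e$;
- a transversal that blocks the head of a rule blocks one of its premises.

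Start with the set $W$ of all transversals. Whenever some $w\in W$ blocks a tuple $t$ but lies in no $\rho$-sunflower of members of $W$ that block $t$, delete $w$ and charge it to $t$. The transversals charged to $t$ contain no $\rho$-sunflower, since its first deleted member could not have been charged. So the process ends with $|W|\ge V^\kappa/2$.

For each tuple $t$ and each remaining $w$ that blocks it, choose such a sunflower containing $w$, and *attach* it to $t$. Its core $p(t,w)$ is a proper subset of $w$. Also attach to $\mathsf{alarm}$ a sunflower in $W$ with empty core. One can be chosen greedily, because a transversal meets at most $\kappa V^{\kappa-1}$ transversals.

Color the vertices independently and uniformly with $\kappa-1$ colors. A set is *rainbow* if its colors are distinct. A tuple is *safe* if some sunflower attached to it has a rainbow core. In particular, $\mathsf{alarm}$ is safe.

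Fix a rule and a sunflower $S$ with core $p$ attached to its head. For each $w\in S$, fix a premise $t_w$ that $w$ blocks. Condition on any rainbow coloring of $p$. The set $p(t_w,w)$ has at most $\kappa-1$ vertices, so it is rainbow with probability at least $\kappa^{-\kappa}$. These events are independent, because the sets $w\setminus p$ are disjoint. Hence the probability that $p$ is rainbow and no premise is safe is at most $\exp(-\rho\kappa^{-\kappa})$.

There are at most $(MV^\kappa+1)(M+1)^\beta=V^{O(1)}$ choices of an attached sunflower and a rule. For large $C$, a union bound gives a coloring in which every rule with a safe head has a safe premise.

Let $X$ be the set of monochromatic pairs. No $x_e$ with $e\in X$ is safe, since every core attached to it contains $e$. So no safe tuple is derived from these inputs. But every transversal contains a pair of $X$ by the pigeonhole principle, so the safe tuple $\mathsf{alarm}$ is derived. This is a contradiction. □

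*Proof of Theorem 2.* Let $V$ be a power of two, and encode a transversal by $N=\kappa\log_2V$ variables. Form a branching program with a separate source–sink path for each pair $e$, whose $2\log_2V$ literals say that the transversal contains $e$. It has $E=O(V^2\log V)$ edges. If only the paths for a set $X$ are retained, then there is no solution exactly when every transversal contains a pair of $X$.

Apply Lemma 3 with $\kappa=4\ell$, or Lemma 4 with $\kappa=\ell$. In both cases the program has size $n=O(V^2\log V)$. Given a correct Horn analysis for it, add rules that derive the statements of the path for $e$ from a new input $x_e$. Make all other statements unconditional facts. This at most doubles the cost, and the resulting rules satisfy the hypothesis of Lemma 5. So the cost is $\Omega(V^\kappa/\log^\kappa V)$, which is at least $n^{\kappa/2}/(\log n)^{O(1)}$. □
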